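# A Method of Random Relaxations for the Least Characteristic Roots and Vectors of a Real Symmetric Matrix

Claude

*Autonomous unpublished manuscript*

Let $A$ be a real symmetric matrix of order $n$, $\mu(x)$ its Rayleigh quotient, and $\xi=Ax-\mu x$. A relaxation step alters one component of $x$ by a multiple of the same component of $\xi$. Suppose that the initial vector is Gaussian, that the component is drawn at random with suitable probabilities, and that the first $k_0$ steps are damped. It is proved that, with probability at least $1-p$, the quotient after $k>k_0$ steps exceeds the least root by at most $D\{\frac12\log n+3\log(10/p)\}/(k-k_0)$. Here $k_0=O(n\log^3n)$ for fixed $p$, and for a positive semidefinite matrix $D$ may be taken to be twice the trace. No separation of the roots is assumed. The estimate follows from a bound on a weighted sum of all the errors. The leading term of that bound is exact when the least root is simple and its vector is evenly spread over the coordinates.

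## I. Introduction

Let $A=(a_{jk})$ have the characteristic roots $\lambda_1\le\dots\le\lambda_n$, not all equal, and let $y$ be a unit vector belonging to $\lambda_1$. Put

$$\mu(x)=\frac{(Ax,x)}{(x,x)},\qquad \xi(x)=Ax-\mu(x)x,\qquad M=\lambda_n-\lambda_1 .$$

Hestenes and Karush¹ studied the iteration $x^{i+1}=x^i-\alpha\xi(x^i)$ with $0<\alpha<2/M$. Writing $\mu_i=\mu(x^i)$, their lemma 6.5 rests on the formula

$$(x^k,y)=(x^0,y)\prod_{i<k}\{1+\alpha(\mu_i-\lambda_1)\}.\tag{1}$$

They use it for asymptotic purposes, but it says more. Because the lengths $|x^k|$ stay bounded, it limits the sum of all the errors $\mu_i-\lambda_1$. For $\alpha=1/M$ and a random start, the error after $k$ steps is therefore $O(M\log n/k)$, however the roots are spaced.²

The same paper sets aside the method of relaxations as ill suited to machines. In that method one component of $x$ is changed at a time, and only one row of $A$ is read. Such a step mixes the characteristic vectors, so eq (1) fails. Our purpose is to show that its consequence for the sum of the errors survives when the components are drawn at random.

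Fix $0<p<1$ and put

$$q=\log\frac{10}{p},\qquad \ell=\tfrac12\log n+3q,\qquad \beta=\frac{c_0}{q^2\ell^2},\tag{2}$$

where $c_0>0$ is a sufficiently small absolute constant. Let $x^0$ have independent standard normal components, and let $e_j$ be the coordinate vectors. We treat two procedures, drawing the index $j$ independently at each step.

In the *method of fixed divisors* we choose positive numbers $d_j\ge a_{jj}-\lambda_1$, with sum $D$, none less than $D/2n$. The index $j$ has probability $d_j/D$, and

$$x^{i+1}=x^i-\omega_i\,\frac{\xi_j(x^i)}{d_j}\,e_j,\qquad \omega_i=\min\Big\{1,\ \beta\Big(1+\frac{\beta}{2n}\Big)^i\Big\}.\tag{3}$$

For a positive semidefinite matrix, $d_j=a_{jj}+n^{-1}\operatorname{tr}A$ is allowed and gives $D=2\operatorname{tr}A$.

In the *method of variable divisor* all indices are equally likely. With $\bar a=\max_j a_{jj}$,

$$x^{i+1}=x^i-\frac{\xi_j(x^i)}{\bar a+\rho_i-\mu_i}\,e_j,\tag{4}$$

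where $\rho_i$ decreases to zero in a way prescribed in section 7. Here we put $D=n(\bar a-\lambda_1)$. This method needs no information about the roots. If the diagonal of $A$ is constant, then $D=\operatorname{tr}(A-\lambda_1I)$, and once $\rho_i=0$ the step is the classical one, which annuls a component of $Ax-\mu_ix$.

In either method the damping ends at an index $k_0$ depending only on $n$ and $p$, with $k_0=O(n\log^3n)$ for fixed $p$. We prove that, with probability at least $1-p$,

$$\mu_k-\lambda_1\le\frac{D\,\ell}{k-k_0}\qquad\text{for all }k>k_0.\tag{5}$$

For a full matrix a *sweep* of $n$ steps costs about one multiplication by $A$. Thus, after the damping, the spread $M$ in the estimate for gradients is replaced by $D/n$, which can be smaller by a factor $n$. We also give a geometric rate in terms of the gap above $\lambda_1$, a lower bound for the sum of the errors, and an extension to further roots of a semidefinite matrix. Section 8 exhibits matrices on which $O(\log^2n)$ sweeps accomplish what takes the Lanczos method at least of the order of $(n/\log n)^{1/3}$ multiplications.

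Relaxation for characteristic roots is old.³ The published results known to us give convergence without a bound on the time required, or rates valid near the solution.⁴ Bounds from a random start are known for nested schemes, in which coordinate steps solve the linear systems of a shifted inverse iteration.⁵ Accelerated versions of these can need fewer operations than eq (5) indicates. The present result concerns the direct iteration, which has no inner systems, restarts, or added noise.

Drawing indices in proportion to the diagonal is taken from the theory of linear equations.⁶ The device of comparing two sequences whose starts differ along an unstable direction is taken from work on escape from a saddle point.⁷ Here the comparison is carried through the whole calculation, by rescaling each sequence with its own product of the type in eq (1).

---

¹ M. R. Hestenes and W. Karush, A method of gradients for the calculation of the characteristic roots and vectors of a real symmetric matrix, J. Research NBS **47**, 45–61 (1951).

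² For the power method this order was established by J. Kuczyński and H. Woźniakowski, SIAM J. Matrix Anal. Appl. **13**, 1094–1122 (1992).

³ J. L. B. Cooper, Quart. Appl. Math. **6**, 179 (1948); R. K. Nesbet, J. Chem. Phys. **43**, 311–312 (1965); A. Ruhe, Math. Comp. **28**, 695–710 (1974).

⁴ See Q. Lei, K. Zhong, and I. S. Dhillon, Coordinate-wise power method, NIPS (2016), where a step of the form (4) is used with greedy selection; Y. Li, J. Lu, and Z. Wang, SIAM J. Sci. Comput. **41**, A2681–A2716 (2019); and Z. Chen, Y. Li, and J. Lu, SIAM J. Optim. **33**, 713–738 (2023). Global linear convergence under a spectral gap, for a different iteration that optimizes over random planes, is treated by J. Bresch and O. Melnyk, arXiv:2610.42071.

⁵ J. Wang, W. Wang, D. Garber, and N. Srebro, Efficient coordinate-wise leading eigenvector computation, ALT (2018).

⁶ T. Strohmer and R. Vershynin, J. Fourier Anal. Appl. **15**, 262–278 (2009); D. Leventhal and A. S. Lewis, Math. Oper. Res. **35**, 641–654 (2010).

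⁷ C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, How to escape saddle points efficiently, arXiv:1703.00887.

## II. Properties of the Rayleigh Quotient

Inequalities between symmetric matrices refer to their quadratic forms. We write

$$L=A-\lambda_1I,\qquad \Delta(x)=\mu(x)-\lambda_1 .$$

Then $L\ge0$, $Ly=0$, $\xi=Lx-\Delta x$, and $(x,\xi)=0$. By convention $\Delta(0)=0$ and $\xi(0)=0$.

**Lemma 2.1.** *Let $z,\tilde z$ be any vectors, with $\Delta=\Delta(z)$ and $\tilde\Delta=\Delta(\tilde z)$. Put*

$$b=\max(\Delta,\tilde\Delta),\qquad v=\tilde z-z,\qquad f=\tilde\Delta\tilde z-\Delta z,\qquad \|w\|^2=(Lw,w)+b|w|^2 .$$

*Then*

$$(\tilde\Delta-\Delta)^2|z|^2\le8b\|v\|^2,\qquad (Lf,f)\le25b^2\|v\|^2,\qquad |f|^2\le25b\|v\|^2,$$

*and for every $u$,*

$$|\tilde\Delta-\Delta|\,|(u,\xi(z))|\le4b\|u\|\,\|v\| .$$

We may suppose $b>0$. With $|w|_L=(Lw,w)^{1/2}$ we have

$$(\sqrt{\tilde\Delta}-\sqrt\Delta)\,|z|=\sqrt{\tilde\Delta}\,(|z|-|\tilde z|)+|\tilde z|_L-|z|_L .$$

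The right side is at most $\sqrt b\,|v|+|v|_L\le\sqrt2\,\|v\|$ in absolute value. Multiplication by $\sqrt{\tilde\Delta}+\sqrt\Delta\le2\sqrt b$ gives the first inequality. Since $\|z\|^2\le2b|z|^2$, it follows that $|\tilde\Delta-\Delta|\,\|z\|\le4b\|v\|$.

Now $f=\tilde\Delta v+(\tilde\Delta-\Delta)z$, so that $\|f\|\le5b\|v\|$. This contains the second and third inequalities. The last follows from $|(u,\xi(z))|\le|u|_L|z|_L+b|u||z|\le\|u\|\,\|z\|$.

**Lemma 2.2.** *For a standard normal vector $x^0$,*

$$\mathbf P\{\Delta(x^0)>4q\,n^{-1}\operatorname{tr}L\}\le\sqrt2\,e^{-q}.$$

The length of $x^0$ is independent of its direction and has mean square $n$. Also, $(Lx^0,x^0)/\operatorname{tr}L$ is a convex combination of squares of standard normal variables. Two applications of Jensen's inequality give

$$\mathbf E\exp\frac{n\Delta(x^0)}{4\operatorname{tr}L}\le\mathbf E\exp\frac{(Lx^0,x^0)}{4\operatorname{tr}L}\le\sqrt2 ,$$

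and Markov's inequality finishes the argument.

We shall use two standard facts. The first is the *maximal inequality*: a nonnegative supermartingale $Z_i$ satisfies $\mathbf P\{\sup Z_i\ge r\}\le\mathbf EZ_0/r$ for $r>0$. The second is Chernoff's bound for a standard normal vector $w$ in $m$ dimensions:

$$\mathbf P\{|w|^2\le tm\}\le(te^{1-t})^{m/2},\qquad 0<t<1.\tag{6}$$

## III. Determination of the Steps

Before the proofs we indicate the reasons for the choices made in eq (3). The probabilities cancel the divisors, so the mean step is the gradient step $-(\omega_i/D)\xi$. Consequently $(x^k,y)$, divided by a product like that in eq (1), is a martingale. We need to know that this martingale does not end very near zero.

A variance estimate is not enough. The available bound on the fluctuations is in terms of $|x^0|$, which is about $\sqrt n$, whereas $(x^0,y)$ is about 1. Nor is $x^k$ a Gaussian vector when the indices are given, since the numbers $\mu_i$ depend on $x^0$.

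We therefore run the process from $x^0$ and from $x^0+\delta y$ with the same indices. The fluctuations of the difference are proportional to $\delta$. After rescaling, the difference stays near $\delta y$, so the two rescaled sequences cannot both become small. This requires $\omega_i(\mu_i-\lambda_1)$ to be small compared with the divisors. Damping secures that at first, and the decrease of $\mu_i$ secures it afterward.

## IV. General Relaxation Method

Let $0<d\le D$. Let $S_0,S_1,\dots$ be random symmetric matrices, independent of one another and of $x^0$. We assume

$$0\le S_i\le\frac Id,\qquad S_iLS_i\le S_i,\qquad \mathbf ES_i=\frac ID,\qquad \operatorname{tr}L\le2nd.\tag{7}$$

Let the nonrandom numbers $\omega_i$ satisfy

$$0<\omega_0\le\frac{\beta\ell}{q},\qquad \omega_i\le\omega_{i+1}\le\min\Big\{1,\ \Big(1+\frac{\beta d}{D}\Big)\omega_i\Big\}.\tag{8}$$

Put $h_i=\omega_i/D$ and $\alpha_i=\omega_i/d$. Then

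$$h_i\le\alpha_i,\qquad 0\le\alpha_{i+1}-\alpha_i\le\beta h_i.\tag{9}$$

Finally let $\chi$ be 0 or 1. With $\Delta_i=\Delta(x^i)$, the iteration is

$$x^{i+1}=x^i-\gamma_iS_i\,\xi(x^i),\qquad \gamma_i=\frac{\omega_i}{1-\chi\alpha_i\Delta_i}.\tag{10}$$

**Theorem 4.1.** *There is an absolute constant $c_0>0$ for which the following holds. Assume eq (7) and (8), and let $x^0$ be standard normal. Then, with probability at least $1-6e^{-q}>1-p$, the sequence (10) is defined for all $i$, the $\gamma_i$ are positive, the $\mu_i$ do not increase, and*

$$\sum_{i=0}^\infty\omega_i(\mu_i-\lambda_1)\le D\ell .$$

The proof occupies this section and the next. We put

$$\eta=9\beta\ell=\frac{9c_0}{q^2\ell}.$$

Since $q>2$ and $\ell>6$, we can make $\eta$ as small as we wish by the choice of $c_0$. The letter $C$ denotes absolute constants, which do not depend on $c_0$ once $c_0$ is small enough. In dealing with a single step we omit the index.

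**Lemma 4.1.** *Let $x\ne0$, $\alpha\Delta\le\eta$, and $\bar x=x-\gamma S\xi$. Then $\bar x\neq0$. With $\bar\Delta=\Delta(\bar x)$, the number $\kappa=\alpha(\Delta-\bar\Delta)$ lies in $[0,\eta]$, and*

$$\omega(S\xi,\xi)\le2(\Delta-\bar\Delta)|\bar x|^2,\qquad |\bar x-x|^2\le3\kappa|\bar x|^2,\qquad |\bar x|^2\le\tfrac43|x|^2 .$$

We have $\omega\le\gamma\le\frac32\omega\le\frac32$. By eq (7),

$$((L-\Delta I)\bar x,\bar x)=-2\gamma(S\xi,\xi)+\gamma^2((L-\Delta I)S\xi,S\xi)\le-\tfrac12\gamma(S\xi,\xi).$$

If $\bar x$ were null, this would give $S\xi=0$ and hence $\bar x=x$, a contradiction. The left side equals $(\bar\Delta-\Delta)|\bar x|^2$, which proves the first inequality and the bounds on $\kappa$. The second inequality follows from

$$\gamma^2|S\xi|^2\le\frac{\gamma^2}{d}(S\xi,\xi)\le\tfrac32\alpha\cdot2(\Delta-\bar\Delta)|\bar x|^2 .$$

It yields $|\bar x|\le|x|/(1-\sqrt{3\eta})$, and so the third.

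Call $x^0\neq0$ *regular* if $\Delta_0\le8qd$. Let $\sigma$ be the first index $k$ for which

$$\sum_{i<k}h_i\Delta_i>\ell,$$

with $\sigma=\infty$ if there is none. Write $\kappa_i=\alpha_i(\Delta_i-\Delta_{i+1})$, and let $\mathbf E_i$ denote expectation given everything before $S_i$ is drawn.

**Lemma 4.2.** *If $x^0$ is regular, the sequence is defined up to the index $\sigma$, and*

$$\alpha_i\Delta_i\le\eta\quad(i<\sigma),\qquad \sum_{i<\sigma}\kappa_i\le\eta,\qquad \sum_{i<\sigma}h_i\Delta_i\le2\ell .$$

Suppose that $k<\sigma$ and that $\Delta_0\ge\dots\ge\Delta_k$. By eq (9),

$$\alpha_k\Delta_k\le\alpha_0\Delta_0+\beta\sum_{i<k}h_i\Delta_i\le8\beta\ell+\beta\ell=\eta .$$

Lemma 4.1 then applies to the next step, and the induction continues. Summation by parts gives

$$\sum_{i\le k}\kappa_i\le\alpha_0\Delta_0+\sum_{i<k}(\alpha_{i+1}-\alpha_i)\Delta_{i+1}\le\eta .$$

The last sum in the lemma exceeds $\ell$ by at most one term, and each term is at most $\eta$.

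**Lemma 4.3.** *For a given regular $x^0$ and any $R>0$,*

$$\mathbf P\Big\{\sup_{k\le\sigma}|x^k|\ge R\Big\}\le\frac{2|x^0|^2}{R^2},\qquad \mathbf E\sum_{i<\sigma}|x^{i+1}-x^i|^2\le|x^0|^2 .$$

The mean step is a multiple of $\xi(x^i)$ and is orthogonal to $x^i$. Hence, for $i<\sigma$,

$$\mathbf E_i|x^{i+1}|^2-|x^i|^2=\mathbf E_i|x^{i+1}-x^i|^2\le3\,\mathbf E_i\big(\kappa_i|x^{i+1}|^2\big).\tag{11}$$

The numbers $\phi_k=1-3\sum_{i<k}\kappa_i$ lie in $[\frac12,1]$ for $k\le\sigma$. By eq (11), $\phi_k|x^k|^2$ is a supermartingale when stopped at $\sigma$. The maximal inequality gives the first assertion. Moreover the stopped sequence has mean square at most $2|x^0|^2$, so summing the equality in (11) gives the second.

## V. Comparison of Two Sequences

Put

$$\nu=10q,\qquad K=320\nu^2 .$$

Then $K\eta\ell$ is an absolute multiple of $c_0$. We consider the rescaled step

$$z'=(1-h\Delta(z))\,(z-\gamma S\xi(z)),\tag{12}$$

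in which $\gamma$ is formed with $\Delta(z)$. It carries the null vector into itself. Given two vectors $z,\tilde z$, put

$$u=\tilde z-z-y,\qquad \Psi=|u|^2+K\alpha(Lu,u).$$

Apply eq (12) to both vectors with the same $S$. Let $u'$ and $\Psi'$ be the resulting quantities, $\Psi'$ being formed with the next value $\alpha'$ of $\alpha$.

**Lemma 5.1.** *Let $b=\max(\Delta(z),\Delta(\tilde z))$ and $\kappa=\alpha(\Delta(z)-\Delta(z'))$. If $\alpha b\le\eta$ and $\Psi\le1$, then*

$$\mathbf E\exp\{\nu(\Psi'-\Psi-\kappa)\}\le\exp\frac{\nu hb}{100\,\ell}.$$

We use the notation of lemma 2.1 and write $\xi=\xi(z)$. Put

$$s=(Lu,u)=(Lv,v),\qquad m=s+4b .$$

Since $|u|\le1$ and $|v|\le2$,

$$\|u\|^2\le m,\qquad \|v\|^2\le m,\qquad K\alpha m\le1+4K\eta\le2.\tag{13}$$

We first derive the recursion for $u$. Let $\zeta=\omega(1-h\Delta)/(1-\chi\alpha\Delta)$, and define $\tilde\zeta$ likewise. As a function of $\Delta$ on $[0,b]$, the ratio $\zeta/\omega$ equals 1 at the origin and has derivative at most $2\alpha$ in absolute value. Hence $\theta=1-\zeta/\tilde\zeta$ satisfies $|\theta|\le3\alpha|\tilde\Delta-\Delta|$, and the matrix $T=\tilde\zeta S$ satisfies

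$$0\le T\le2\alpha I,\qquad TLT\le\tfrac32T,\qquad \mathbf ET=\tilde hI,\qquad|\tilde h-h|\le2\eta h.\tag{14}$$

Now $z'=z-h\Delta z-\zeta S\xi$, and $\xi(\tilde z)-\xi=Lu-f$. Therefore

$$u'=u-hf-TG,\qquad\text{where } G=Lu-F,\quad F=f-\theta\xi .\tag{15}$$

The vectors $F$ and $G$ do not depend on $S$.

Lemma 2.1 gives

$$|f|^2\le25bm,\qquad (Lf,f)\le25b^2m,\qquad |\theta(u,\xi)|\le12\eta m.\tag{16}$$

By lemma 4.1, $(T\xi,\xi)\le6(\Delta-\Delta(z'))|z|^2$; this is trivially true when $z=0$. With the first inequality of lemma 2.1 it yields $\theta^2(T\xi,\xi)\le C\eta m\kappa$. Thus

$$(Tf,f)\le50\eta m,\qquad (TF,F)\le2(Tf,f)+C\eta m\kappa\le C\eta m.\tag{17}$$

Next we estimate the two parts of $\Psi'$. Let $w=(TG,G)$. Since $Lu=G+F$,

$$(L(u-TG),u-TG)\le s-\tfrac12w-2(F,TG)\le s-\tfrac14w+4(TF,F).$$

The left side is nonnegative, so $w\le5m$ by eq (17). It is also at most $2m$. Restoring the term $-hf$ and using eq (16), we obtain

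$$(Lu',u')\le s-\tfrac14w+8(Tf,f)+C\eta m\kappa+Chbm.\tag{18}$$

In particular $(Lu',u')\le2m$. By eq (9), therefore,

$$K(\alpha'-\alpha)(Lu',u')\le2K\beta hm\le K\eta hm .\tag{19}$$

Further, $|TG|^2\le2\alpha w$ and $hb\le\eta$, so that

$$|u'|^2\le|u|^2-2h(u,f)-2(u,TG)+50\eta hm+4\alpha w.\tag{20}$$

Multiply eq (18) by $K\alpha$ and add eq (19) and (20). By eq (13), the term containing $\kappa$ is at most $C\eta\kappa\le\kappa$. The result is

$$\Psi'-\Psi-\kappa\le-2(u,TG)-\big(\tfrac14K-4\big)\alpha w+8K\alpha(Tf,f)-2h(u,f)+CK\eta hm.\tag{21}$$

It remains to take the exponential mean. Put

$$X=-2\nu(u,TG),\qquad Y=8\nu K\alpha(Tf,f).$$

By eq (13) and (17),

$$X^2\le8\nu^2\alpha w\le\frac{80\nu^2}{K}=\frac14,\qquad 0\le Y\le800\nu\eta\le1 .$$

Also $X^2\le\nu(\frac14K-4)\alpha w$. Hence $\nu$ times the sum of the first three terms on the right of eq (21) is at most $X-X^2+Y$. In the ranges just found,

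$$e^{X-X^2+Y}\le(1+X)(1+2Y)\le1+X+3Y .$$

The mean of the last expression is at most $\exp(\mathbf EX+3\mathbf EY)$. Since $|(u,f)|\le5\sqrt{bm}\le3m$, eq (14) and (16) give

$$\mathbf EX=-2\nu\tilde h\{s-(u,f)+\theta(u,\xi)\}\le-2\nu hs+2\nu h(u,f)+C\nu\eta hm,$$

$$\mathbf EY=8\nu K\alpha\tilde h|f|^2\le C\nu K\eta hm .$$

The term in $(u,f)$ cancels the one in eq (21), and we arrive at

$$\mathbf E\exp\{\nu(\Psi'-\Psi-\kappa)\}\le\exp\{\nu h[-2s+CK\eta(s+4b)]\}.$$

Choose $c_0$ so that $CK\eta\le1/(400\ell)$. The lemma follows.

Now let $R=\sqrt n\,e^{q/2}$. Call a sequence (10) *lost* if $x^0$ is regular, $\sigma<\infty$, and $|x^\sigma|\le R$.

**Lemma 5.2.** *Let $x^0$ and $\tilde x^0=x^0+\delta y$ be given, with $|\delta|\ge10Re^{-\ell}$. If the two sequences are formed with the same matrices $S_i$, the probability that both are lost is at most $2e^{-2q}$.*

We may suppose both starts regular. For $k\le\sigma$ put

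$$z^k=\frac{x^k}{\delta}\prod_{i<k}(1-h_i\Delta_i),$$

and define $\tilde z^k$ likewise for $k\le\tilde\sigma$. These vectors obey eq (12). Initially $\tilde z^0-z^0=y$, so $\Psi_0=0$. If the first sequence is lost, then

$$|z^\sigma|\le Re^{-\ell}/|\delta|\le\tfrac1{10},\tag{22}$$

and similarly for the second.

By lemmas 4.2 and 5.1,

$$\exp\Big\{\nu\Psi_k-\nu\sum_{i<k}\Big(\kappa_i+\frac{h_ib_i}{100\,\ell}\Big)\Big\}$$

is a supermartingale when stopped at $\sigma_1=\min(\sigma,\tilde\sigma)$, or earlier if $\Psi$ exceeds 1. The sum in the exponent is at most $\eta+\frac4{100}\le\frac1{20}$. By the maximal inequality, the probability that $\Psi$ rises by $\frac14$ at or before $\sigma_1$ is at most $e^{-\nu/5}=e^{-2q}$.

Suppose that this rise does not occur. The sequences cannot both be lost at the same index, for eq (22) would give $|u|\ge0.8$. Suppose that just one stops at $\sigma_1$, and that it is lost. Replace its rescaled vector by the null vector.

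The quantity $\sqrt\Psi$ is a norm of $u$. At the index $\sigma_1$ the discarded vector has $K\alpha\Delta\le2K\eta\le1$, by eq (9) and lemma 4.2. By eq (22), the replacement therefore increases $\sqrt\Psi$ by at most $\sqrt2/10$, and leaves $\Psi<0.42$.

Continue with the pair made up of the null vector and the surviving sequence, until the latter stops. Lemma 5.1 applies to this pair too. Conditionally on the past, a further rise of $\frac14$ thus has probability at most $e^{-2q}$. But if the survivor is also lost, eq (22) gives $\Psi\ge|u|^2\ge0.81$ at its stopping index, which requires such a rise. Adding the two probabilities proves the lemma.

We can now prove theorem 4.1. Write $x^0=w+ty$ with $(w,y)=0$. Let $\tilde t$ be a further independent standard normal variable, and put $\tilde x^0=w+\tilde ty$. Given $w$ and all the $S_i$, the two sequences are lost independently and with the same probability $\varphi$. Hence

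$$\mathbf P\{\text{lost}\}^2=(\mathbf E\varphi)^2\le\mathbf E\varphi^2=\mathbf P\{\text{both lost}\}.$$

We have $10Re^{-\ell}=10e^{-5q/2}$, and the density of $\tilde t-t$ is at most $(4\pi)^{-1/2}$. As $e^q>10$, the hypothesis of lemma 5.2 fails with probability at most $2e^{-2q}$. Conditioning now on $w,t,\tilde t$, we find that $\mathbf P\{\text{both lost}\}\le4e^{-2q}$. Therefore

$$\mathbf P\{\text{lost}\}\le2e^{-q}.$$

By lemma 2.2 and eq (7), $x^0$ is irregular with probability at most $\sqrt2e^{-q}$. By lemma 4.3, the probability that $x^0$ is regular, $\sigma<\infty$, and $|x^\sigma|>R$ is at most $2n/R^2=2e^{-q}$. Hence the event

$$\mathcal E=\{x^0\text{ regular},\ \sigma=\infty\}$$

has probability at least $1-6e^{-q}$. On $\mathcal E$ the assertions of the theorem hold, by lemmas 4.1 and 4.2 and the definition of $\sigma$.

## VI. Rate of Convergence

We retain the hypotheses of theorem 4.1 and put $\tau_k=\sum_{i<k}h_i$. Since the errors do not increase, on $\mathcal E$ we have

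$$\mu_k-\lambda_1\le\ell/\tau_k,\qquad k\ge1.\tag{23}$$

Let $g$ be the distance from $\lambda_1$ to the next distinct root. Once the error is below $g/3$, it decreases geometrically in the mean.

**Theorem 6.1.** *Let $k_1$ be the first index with $\tau_{k_1}\ge3\ell/g$. Then for $k\ge k_1$,*

$$\mathbf E\big[(\mu_k-\lambda_1)\mathbf 1_{\mathcal E}\big]\le\tfrac13g\exp\{-\tfrac14g(\tau_k-\tau_{k_1})\}.$$

*Almost surely on $\mathcal E$, the vectors $x^k$ converge to a nonnull characteristic vector belonging to $\lambda_1$.*

Since $L^2\ge gL$, we have $|\xi|^2\ge\Delta(g-\Delta)|x|^2$. Let $\mathcal E_i$ be the event that $x^0$ is regular and $\sigma>i$. It is determined before $S_i$ is drawn, and on it $\Delta_i\le g/3$ when $i\ge k_1$. Lemma 4.1 then gives

$$\mathbf E_i(\Delta_i-\Delta_{i+1})\ge\tfrac38h_i\frac{|\xi(x^i)|^2}{|x^i|^2}\ge\tfrac14h_ig\Delta_i .$$

The events $\mathcal E_i$ decrease to $\mathcal E$, and the first assertion follows by induction.

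Because $h_i\ge h_0>0$, the series $\sum\sqrt{\Delta_i}$ consequently converges almost surely on $\mathcal E$. By lemma 4.1, the ratio $|x^{i+1}-x^i|/|x^i|$ is at most $2\sqrt{\Delta_i/d}$, and also at most $2\sqrt\eta<\frac12$. Thus the lengths stay between two positive bounds, and $x^k$ converges. The limit has Rayleigh quotient $\lambda_1$, as required.

The next theorem is the two-sided counterpart of eq (1).

**Theorem 6.2.** *Suppose also that $\lambda_1$ is simple and that each $S_i$ is a multiple of one of the matrices $e_je_j^T$. Let $y_*=\max_j|y_j|$. With probability at least $1-p$,*

$$\log\frac1{y_*}-3q\ \le\ \frac1D\sum_{i=0}^\infty\omega_i(\mu_i-\lambda_1)\ \le\ \tfrac12\log n+3q .$$

Only the left inequality is new. We consider regular starts and stop all sequences at $\sigma$. Put

$$\pi_k=\prod_{i<k}\Big(1+\frac{\gamma_i\Delta_i}{D}\Big),\qquad N_k=\frac{(x^k,y)}{\pi_k}.$$

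Since $(\xi,y)=-\Delta\cdot(x,y)$, the sequence $N_k$ is a martingale. A step changes only one component, so the conditional variance of $N_{i+1}$ is at most $y_*^2\,\mathbf E_i|x^{i+1}-x^i|^2$. By lemma 4.3, the integral of $N_k^2$ over the regular starts is at most $1+ny_*^2\le2ny_*^2$. On $\mathcal E$ the limits $x^\infty,\pi_\infty,N_\infty$ exist almost surely. By Fatou's lemma and Markov's inequality, outside an event of probability $e^{-q}$ we have on $\mathcal E$

$$N_\infty^2\le2ny_*^2e^q .$$

To bound $|x^\infty|$ from below, put $t_i=2(x^{i+1}-x^i,x^i)/|x^i|^2$. These numbers have conditional mean zero, and $\sum t_i^2\le16\sum\kappa_i\le16\eta$. Hence $\prod(1-t_i)$ is a positive martingale, which stays below $e^q$ outside an event of probability $e^{-q}$. In that case

$$\frac{|x^k|^2}{|x^0|^2}\ge\prod_{i<k}(1+t_i)=\prod_{i<k}\frac{1-t_i^2}{1-t_i}\ge\tfrac12e^{-q}.$$

By eq (6), $|x^0|^2\ge ne^{-2q}$ outside an event of probability $2e^{-q}$.

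Together with the complement of $\mathcal E$, the exceptional events have probability at most $10e^{-q}=p$. In the remaining cases $x^\infty$ is a multiple of $y$, so that

$$\pi_\infty=\frac{|x^\infty|}{|N_\infty|}\ge\frac{e^{-2q}}{2y_*}.$$

On the other hand, $\log\pi_\infty\le(1-\eta)^{-1}\sum h_i\Delta_i\le\sum h_i\Delta_i+1$. Since $1+\log2<q$, the theorem follows.

When $y_*=O(n^{-1/2})$, both bounds are $\frac12\log n+O(q)$. The leading term in theorem 4.1 therefore cannot be improved.

## VII. The Methods of Fixed and of Variable Divisors

We return to the two procedures of the introduction, always with a standard normal $x^0$.

**Theorem 7.1.** *Let the positive numbers $d_j$, with sum $D$, satisfy $d_j\ge a_{jj}-\lambda_1$ and $d_j\ge D/2n$. Form the sequence (3), and let $k_0$ be the first index with $\omega_{k_0}=1$. Then eq (5) holds with probability at least $1-p$.*

*If instead $\omega_i$ has the constant value $c_0/(q^3\ell)$, then with probability at least $1-p$,*

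$$\mu_k-\lambda_1\le\frac{Dq^3\ell^2}{c_0k}\qquad\text{for all }k\ge1 .$$

Take $S=e_je_j^T/d_j$ with probability $d_j/D$, and let $d=D/2n$, $\chi=0$. Then $S\le I/d$, $\mathbf ES=I/D$, and

$$SLS=\frac{a_{jj}-\lambda_1}{d_j}\,S\le S,\qquad \operatorname{tr}L\le D=2nd .$$

Both choices of $\omega_i$ satisfy eq (8), so eq (23) applies and gives the result.

Here $k_0=O(n\beta^{-1}\log\beta^{-1})$, which for fixed $p$ is $O(n\log^2n\log\log n)$. Any known lower bound $\lambda_0\le\lambda_1$ furnishes admissible divisors:

$$d_j=a_{jj}-\lambda_0+n^{-1}\operatorname{tr}(A-\lambda_0I),\qquad D=2\operatorname{tr}(A-\lambda_0I).$$

The second method dispenses with such a bound. Let $H$ be the square root of the sum of the squares of the entries of $\bar aI-A$. Let $k_0-1$ be the least integer $i$ with $(1+\beta/n)^i\ge2n^2/\beta^2$, and put

$$\rho_i=\frac H\beta\Big(1+\frac\beta n\Big)^{-i}\quad(i<k_0),\qquad \rho_i=0\quad(i\ge k_0).\tag{24}$$

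For fixed $p$, $k_0=O(n\log^3n)$.

**Theorem 7.2.** *Form the sequence (4) with the numbers (24). With probability at least $1-p$, all the divisors are positive and eq (5) holds with $D=n(\bar a-\lambda_1)$.*

Let $d=\bar a-\lambda_1$, so that $0<\operatorname{tr}L\le nd$. Take

$$S=\frac{e_je_j^T}{d},\qquad \chi=1,\qquad \omega_i=\frac d{d+\rho_i}.$$

Then eq (7) holds. Also $\gamma_i/d=1/(d+\rho_i-\Delta_i)$, so eq (10) is eq (4).

The matrix $\bar aI-A=dI-L$ has the root $d$, whence

$$d\le H\le d\sqrt n+\operatorname{tr}L\le2nd .$$

It follows that $\omega_0\le\beta$ and $\rho_{k_0-1}\le\beta d/n$. Thus $\omega_{i+1}/\omega_i\le1+\beta/n$ at every index, including the one at which $\rho$ is set to zero. This verifies eq (8), and theorem 4.1 applies.

Theorems 6.1 and 6.2 are accordingly available for both methods.

## VIII. Comparison of Methods

In a step $\bar x=x-te_j$, only $(Ax)_j$ has to be computed. The new Rayleigh quotient is obtained from

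$$(A\bar x,\bar x)=(Ax,x)-2t(Ax)_j+t^2a_{jj},\qquad |\bar x|^2=|x|^2-2tx_j+t^2 .$$

For a full matrix it is therefore fair to compare one sweep with one gradient step.

Let $\lambda_1$ be simple and $(x^0,y)\ne0$. In the method of fixed $\alpha$ the lengths increase and the limit is a multiple of $y$. Hence eq (1) gives

$$\sum_i(\mu_i-\lambda_1)\ge\frac M2\log\frac{|x^0|}{|(x^0,y)|},$$

which for a random start is typically about $\frac14M\log n$. For relaxation, theorem 4.1 shows that the errors at the ends of the sweeps following $k_0$ total at most $D\ell/n$, with probability at least $1-p$. In the method of variable divisor, $D/n=\bar a-\lambda_1$ never exceeds $M$. It equals $M/n$ for the matrix whose entries are all 1.

A gain is possible even over the best use of the vectors $x^0,Ax^0,A^2x^0,\dots$, and so over the Lanczos method and every choice of gradient steps.⁸

**Theorem 8.1.** *Let $k\ge2$, $m=\lceil40\log k\rceil$, and $n=2mk^3$. There is a list of $n$ nonnegative roots, with least member 0, such that every symmetric matrix having these roots has the following properties for a standard normal $x^0$.*

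*(1) With probability tending to 1 as $k\to\infty$, every nonnull vector $P(A)x^0$ with $\deg P\le k$ has $\mu\ge\frac12$.*

*(2) For fixed $p$, the method of fixed divisors with constant $\omega$ reaches $\mu<\frac12$ in $O(\log^2n)$ sweeps, with probability at least $1-p$.*

Take the root 0 once. Take $m$ times each of the numbers

$$\theta_j=\frac{k^2+1}2+\frac{k^2-1}2\cos\frac{j\pi}k,\qquad j=0,\dots,k,$$

and let the remaining roots equal 1. The trace is at most $2n$, so theorem 7.1 gives (2).

In Lagrange's formula for $P(0)$ in terms of the values $P(\theta_j)$, the coefficients alternate in sign. Comparison with the Chebyshev polynomial $T_k$ therefore gives

$$|P(0)|\le T_k\Big(\frac{k^2+1}{k^2-1}\Big)\max_j|P(\theta_j)|\le\Big(\frac{k+1}{k-1}\Big)^k\max_j|P(\theta_j)|\le9\max_j|P(\theta_j)| .$$

By eq (6), the squared length of the projection of $x^0$ on the space belonging to a given $\theta_j$ is less than $m/2$ with probability at most $k^{-3}$. With probability tending to 1, this happens for no $j$, and also $(x^0,y)^2\le m/162$. Then the part of $P(A)x^0$ orthogonal to $y$ is at least as long as the part along $y$. All the other roots are at least 1, and (1) follows.

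---

⁸ For comparisons of this kind in the solution of linear equations, see M. Dereziński, D. LeJeune, D. Needell, and E. Rebrova, Fine-grained analysis and faster algorithms for iteratively solving linear systems, arXiv:2405.05818.

## IX. Extension to Further Roots

The usual deflation can be combined with theorem 4.1 without any assumption on the spacing of the roots. Let $A$ be positive semidefinite and let $r\le n/2$. Suppose that orthonormal vectors $w^1,\dots,w^{l-1}$ have been found, where $l\le r$. Let $Q$ be the orthogonal projection on their orthogonal complement $V$. Put

$$d=n^{-1}\operatorname{tr}A,\qquad d_j=(QAQ)_{jj}+d .$$

Start from a new standard normal vector in $V$, draw $j$ with probability proportional to $d_j$, and iterate

$$x^{i+1}=x^i-\omega_i\,\frac{(Q\xi(x^i))_j}{d_j}\,Qe_j,$$

with the $\omega_i$ of eq (3). After $k>k_0$ steps, where $k_0$ is as in theorem 7.1, put $w^l=x^k/|x^k|$.

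**Theorem 9.1.** *Let $\epsilon=2\ell\operatorname{tr}A/(k-k_0)$. With probability at least $1-rp$,*

$$\lambda_l-(l-1)\epsilon\le\mu(w^l)\le\lambda_l+\epsilon,\qquad l=1,\dots,r .$$

Consider the operator $QAQ$ on $V$. By the minimax principle its least root $\lambda'$ satisfies $0\le\lambda'\le\lambda_l$. If it is a multiple of the identity, then $\mu(w^l)=\lambda'$.

Otherwise take $S=Qe_je_j^TQ/d_j$ and $D=\sum d_j\le2\operatorname{tr}A$. The conditions (7) hold on $V$, the last because $\dim V\ge n/2$. Also $d/D\ge1/2n$, and replacing $n$ by $\dim V$ in eq (2) only weakens the conditions (8). Hence, conditionally on the earlier vectors, $\mu(w^l)\le\lambda'+\epsilon$ with probability at least $1-p$. This proves the upper bounds.

The lower bounds follow from them and from Ky Fan's inequality⁹ for orthonormal vectors,

$$\mu(w^1)+\dots+\mu(w^l)\ge\lambda_1+\dots+\lambda_l .$$

In computation one stores a vector $\hat x$ with $x=Q\hat x$ and changes a single component of $\hat x$. Since $Q-I$ and $QAQ-A$ have rank less than $2l$, a step costs only $O(l)$ additional operations once their factors have been formed.

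---

⁹ K. Fan, Proc. Nat. Acad. Sci. USA **35**, 652–655 (1949).

## X. Concluding Remarks

The greatest root is obtained by applying section 7 to $-A$. Groups of components may also be relaxed together. Partition the indices into groups $J$, and let $P_J$ be the coordinate projections. Choose positive numbers $d_J$ at least as large as both $n^{-1}\operatorname{tr}L$ and the greatest root of $P_JLP_J$. Then $S=P_J/d_J$, drawn with probability proportional to $d_J$, satisfies eq (7) with $d=\min d_J$ and $D=\sum d_J$. With a single group and $d_J=M$ we recover the gradient step, so theorem 4.1 covers the range from single components to the full gradient.

The results have several limits. They concern exact arithmetic. The constant $c_0$ furnished by the proof is very small, and the damping prescribed here is not offered as a practical setting. We have not decided whether some damping is necessary for an estimate like eq (5). The proof also uses the fact that the mean step is along the gradient. It therefore does not cover cyclic or greedy selection, or the classical divisors $a_{jj}-\mu$ when the diagonal is not constant.
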